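\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\GG}{\mathcal G}
\newcommand{\TT}{\mathcal T}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\FF}{\mathcal F}
\newcommand{\DD}{\mathcal D}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\ps}{\mathbin{\square}}
\newcommand{\gm}[1]{\mathbin{\#_{#1}}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
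\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Geometric means and powers of nonlinear monotone operators
built from sums and parallel sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We extend the weighted geometric mean of positive definite matrices to
nonlinear, possibly set-valued, maximally monotone operators on a real Hilbert
space, under a growth condition at infinity. The extension commutes with
inversion and with linear changes of variables, and it obeys the exact
reiteration law that makes it a family of geodesics. It is a single linearly
composed parallel sum on Wiener space, and it is the limit of an explicit scheme
that alternates sums and parallel sums. We deduce fractional powers of nonlinear
operators, including quasilinear elliptic ones, that satisfy $(A^r)^s=A^{rs}$.
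We also obtain an interpolation method for real norms and convex bodies with
exact duality and reiteration, and a viscosity solution of the boundary value
problem for the real form of Semmes's interpolation equation.
\end{abstract}

\noindent{\bfseries Keywords} maximal monotone operator, parallel sum,
geometric mean, fractional power, duality, interpolation, convex body

\noindent{\bfseries Mathematics Subject Classifications (2020)}
47H05, 47A64, 46B70, 49N15, 52A05.

\section{Introduction}

The sum $A+B$ and the parallel sum $A\ps B=(A^{-1}+B^{-1})^{-1}$ are the two
basic ways of combining monotone operators, and inversion exchanges them.
Combettes and Pesquet \cite{CP} showed that inclusions assembled from these
operations and from linear compositions can be solved by activating each
constituent on its own. This leads one to ask which operations on monotone
operators can be assembled in that way. For positive linear operators there is a
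classical answer: every operator mean is a superposition of parallel sums
\cite{KA}. The central example is the weighted geometric mean, which treats sums
and parallel sums symmetrically and traces the geodesics of the positive cone.
Its theory rests on an order and on a functional calculus, and neither is
available for general monotone operators. We show that the geometric mean
nevertheless has a nonlinear extension with the same laws.

\begin{problem}\label{prob:1}
Let $\HH$ be a separable real Hilbert space. Call $A\colon\HH\to2^\HH$
\emph{tempered} if it is maximally monotone and, for some $\alpha>0$ and
$\beta\geq0$,
\begin{equation}\label{e:temp}
(\forall(x,u)\in\gra A)\quad
\scal xu\geq\alpha\big(\|x\|^2+\|u\|^2\big)-\beta.
\end{equation}
Assign to all tempered operators $A$ and $B$ and every $\theta\in[0,1]$ a
tempered operator $A\gm\theta B$ with the following properties.
\begin{enumerate}
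\item[(P1)] \emph{Symmetry.} $A\gm\theta B=B\gm{1-\theta}A$ and
$A\gm0B=A\gm\theta A=A$.
\item[(P2)] \emph{Self-duality.} $(A\gm\theta B)^{-1}=A^{-1}\gm\theta B^{-1}$.
\item[(P3)] \emph{Reiteration.}
$(A\gm rB)\gm\lambda(A\gm sB)=A\gm{(1-\lambda)r+\lambda s}B$ for
$r,s,\lambda\in[0,1]$.
\item[(P4)] \emph{Covariance.} If $\gamma>0$, $y,z\in\HH$, and $T$ is a bounded
invertible linear operator, then $\gm\theta$ commutes with the transformation
$A\mapsto\gamma T^*A(T\cdot-y)-z$.
\item[(P5)] \emph{Linear case.} If $A$ and $B$ are bounded and linear, then
$A\gm\theta B=A(A^{-1}B)^\theta$.
\item[(P6)] \emph{Homogeneity.} If $\gra A$ and $\gra B$ are cones and $a,b>0$,
then $(aA)\gm\theta(bB)=a^{1-\theta}b^\theta(A\gm\theta B)$.
\end{enumerate}
\end{problem}

Condition \eqref{e:temp} is the growth condition used in the homogenization of
monotone operators \cite{CDD}. It holds for strongly monotone Lipschitzian
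operators. It constrains only the behavior at infinity: every bounded monotone
set has a tempered extension, obtained by composing the reflected resolvent of a
maximal extension with the projector onto a large ball. A continuous mean cannot
be defined on all pairs of maximally monotone operators. Indeed, by (P5), the
mean of $\varepsilon\Id$ and $c^2\varepsilon^{-1}\Id$ with weight $1/2$ is
$c\Id$, whereas their limits as $\varepsilon\downarrow0$ do not depend on $c>0$.

The following special cases place Problem~\ref{prob:1} in the literature.

\begin{example}[linear operators]
For positive self-adjoint operators, (P5) is the mean of \cite{KA,PW}. It was
extended to accretive matrices and operators in \cite{Dru,RMF}. Recent work
treats more general accretive operators \cite{Uch}, self-adjoint relations
\cite{Arl}, and anti-dual pairs \cite{TG}, always in a linear setting.
\end{example}

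\begin{example}[powers]
The operator $\Id\gm\theta B$ plays the role of $B^\theta$, and (P3) then
contains the law $(B^r)^s=B^{rs}$. Nonlinear square roots and fractional powers
were defined as Dirichlet-to-Neumann maps in \cite{Bar,Bre,HHL}. These require
no growth condition but, to our knowledge, no law of exponents has been
established for them.
\end{example}

\begin{example}[convex functions]
A self-dual mean of two convex functions is obtained by iterating arithmetic and
harmonic means \cite{Asp,AR}, and convergence follows from the pointwise order.
A whole path $\theta\mapsto F(\theta,\cdot)$ of convex functions is prescribed
formally by the equation
\begin{equation}\label{e:semmes}
\partial_\theta^2F=\tfrac12
\scal{(\nabla^2F)^{-1}\nabla\partial_\theta F}{\nabla\partial_\theta F},
\end{equation}
which originates in the work of Semmes \cite{Sem} and was studied under the name
of $2$-interpolation by Cordero-Erausquin and Klartag \cite{CK}. We know of no
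existence theorem for \eqref{e:semmes} with general convex boundary data.
\end{example}

\begin{example}[norms and convex bodies]
For squared norms, (P2) and (P3) are isometric duality and reiteration theorems.
On complex spaces they are provided by Calder\'on's method \cite{Cal}, which
uses the complex structure in an essential way. On $\RR^d$, Milman and Rotem
\cite{MR1,MR2,MR3} constructed geometric means of convex bodies, as well as
powers satisfying $(K^r)^s=K^{rs}$, by passing to limits along ultrafilters. We
are not aware of an earlier construction for real convex bodies that has the
counterparts of all of (P1)--(P6).
\end{example}

The usual averages of monotone operators do not solve Problem~\ref{prob:1}. The
arithmetic and harmonic averages violate (P2). The resolvent average \cite{BBMW}
satisfies (P1)--(P3), but it is tied to the scalar product and violates (P4) and
(P5) already on the real line.

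Our solution can be described as follows. In an arithmetic mean the two
operators share $x$ and their values $u$ are averaged. In a harmonic mean they
share $u$ and their arguments $x$ are averaged. We perform both operations
infinitesimally. The variables $x$ and $u$ become martingales driven by two
independent Brownian motions, while the weight $\theta$ is driven by the sum of
the two. The pair $(x,u)$ is required to end in $\gra A$ if the weight reaches
$0$ first, and in $\gra B$ otherwise. Self-duality then comes from exchanging
the Brownian motions, reiteration from the strong Markov property, and
homogeneity from Girsanov's theorem.

Section~\ref{sec:2} collects the tools. Problem~\ref{prob:1} is solved in
Section~\ref{sec:3}, which also treats unbounded operators and powers.
Section~\ref{sec:4} is devoted to convex functions, convex bodies, and
equation~\eqref{e:semmes}.

\section{Notation and background}\label{sec:2}

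All Hilbert spaces are real and separable. The resolvent of $M$ is
$J_M=(\Id+M)^{-1}$. For maximally monotone operators, $M_n\to M$ means that
$J_{M_n}w\to J_Mw$ strongly for every $w$. If $V$ is a closed vector subspace,
$P_V$ is its projector and $N_V$ is the operator with graph $V\times V^\perp$.

We use three classical facts \cite{BC}. A monotone operator $M$ is maximal if
and only if $\Id+M$ is surjective (Minty's theorem). The sum of two maximally
monotone operators is maximally monotone if one of them has full domain. A
maximally monotone operator whose inverse is bounded on bounded sets is
surjective. By the last fact, tempered operators have full domain and full
range. We write $\TT_{\alpha,\beta}(\HH)$ for the class of tempered operators
with constants $\alpha$ and $\beta$.

Let $L\colon\HH\to\KK$ be a linear isometry into a Hilbert space $\KK$, let $V$
be a closed vector subspace of $\KK$ orthogonal to $\ran L$, and let
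$M\colon\KK\to2^\KK$. Set
\begin{equation}
[M]_V=L^*\circ(N_V\ps M)\circ L.
\end{equation}
Then $u\in[M]_Vx$ if and only if there is a pair $(X,U)$, called a \emph{lift}
of $(x,u)$, such that
\begin{equation}\label{e:lift}
U\in MX,\qquad X\in Lx+V,\qquad U\in V^\perp,\qquad L^*U=u.
\end{equation}
The last three conditions are linear, and they imply that
\begin{equation}\label{e:pair}
\scal XU=\scal xu,\qquad\|x\|\leq\|X\|,\qquad\|u\|\leq\|U\|.
\end{equation}
The next lemma is an abstract form of standard arguments in homogenization
\cite{CDD,Mil}. Its second part follows the test function method of Murat and
Tartar.

\begin{lemma}\label{l:1}
Let $M\in\TT_{\alpha,\beta}(\KK)$.
\begin{enumerate}
\item $[M]_V\in\TT_{\alpha,\beta}(\HH)$.
\item Let $M_n\in\TT_{\alpha,\beta}(\KK)$ and let $V_n$ be closed vector
subspaces orthogonal to $\ran L$. If $M_n\to M$ and $P_{V_n}\to P_V$ strongly,
then $[M_n]_{V_n}\to[M]_V$.
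\end{enumerate}
\end{lemma}

\begin{proof}
(i): Applying \eqref{e:pair} to a lift and to a difference of two lifts, we see
that $[M]_V$ satisfies \eqref{e:temp} and is monotone. Set $E=\ran L\oplus V$.
The operator $LL^*+M+N_E$ is maximally monotone, and
$\scal XY\geq\alpha\|X\|^2-\beta$ for every $(X,Y)$ in its graph. It is
therefore surjective. Thus, given $w\in\HH$, there exist $X\in E$ and $U\in MX$
such that $Lw-LL^*X-U\in E^\perp$. Applying $P_V$ gives $U\in V^\perp$, and
applying $L^*$ gives $w=L^*X+L^*U$. Hence $(X,U)$ lifts a pair with sum $w$, and
Minty's theorem applies.

(ii): Fix $w\in\HH$. Take $(x,u)\in\gra[M]_V$ and
$(x_n,u_n)\in\gra[M_n]_{V_n}$ with $x+u=x_n+u_n=w$, and take lifts $(X,U)$ and
$(X_n,U_n)$. The latter are bounded, since
$\alpha(\|X_n\|^2+\|U_n\|^2)\leq\beta+\scal{x_n}{u_n}\leq\beta+\|w\|^2/4$. Set
\[
X_n'=J_{M_n}(X+U),\quad U_n'=X+U-X_n',\quad
X_n''=Lx+P_{V_n}X,\quad U_n''=U-P_{V_n}U.
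\]
Both $(X_n',U_n')$ and $(X_n'',U_n'')$ converge to $(X,U)$. By the monotonicity
of $M_n$ and \eqref{e:pair},
\[
0\leq\scal{X_n-X_n'}{U_n-U_n'}
=\scal{X_n-X_n''}{U_n-U_n''}+o(1)
=-\|x_n-x\|^2+o(1).\qedhere
\]
\end{proof}

For instance, equip $\HH\times\HH$ with half its usual scalar product, and take
$Lx=(x,x)$ and $M=A\times B$. The choices $V=\{0\}$ and $V=(\ran L)^\perp$ show
that $\TT_{\alpha,\beta}(\HH)$ is stable under the arithmetic mean $(A+B)/2$ and
the harmonic mean $(A\ps B)\circ(2\Id)$.

Next, let $W=(W^1,W^2)$ be a standard planar Brownian motion on
$(\Omega,\FF,\PP)$, where $\FF$ and the filtration $(\FF_t)_{t\geq0}$ are
generated by $W$ and completed. From now on $\KK=L^2(\Omega;\HH)$, and $L$
identifies vectors with constants, so that $L^*$ is the expectation $\EE$. For
$i\in\{1,2\}$, let $V_i$ be the closed subspace of It\^o integrals
$\int_0^\infty h_t\,dW^i_t$, where $h$ is predictable, $\HH$-valued, and
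$\EE\int_0^\infty\|h_t\|^2dt<+\infty$. Note that $h$ may depend on both
components of $W$. For $X\in\KK$, $(X_t)_{t\geq0}$ denotes the continuous
version of the martingale $\EE(X\,|\,\FF_t)$. The following facts are standard
\cite{RY}; their vector forms follow by expansion in an orthonormal basis.

\begin{enumerate}
\item[(B1)] We have the orthogonal decomposition $\KK=\HH\oplus V_1\oplus V_2$.
The space $V_i$ is the closed span of the variables
$\varphi(W_{t_1},\ldots,W_{t_l})(W^i_t-W^i_s)$, where $t_1,\ldots,t_l\leq s<t$
and $\varphi$ is bounded, continuous, and $\HH$-valued.
\item[(B2)] If $\sigma$ is a stopping time, $X\mapsto X_\sigma$ maps each $V_i$
into itself. Moreover,
\begin{equation}\label{e:cond}
(\forall X\in\HH\oplus V_1)(\forall U\in\HH\oplus V_2)\quad
\EE\big(\scal XU\,\big|\,\FF_\sigma\big)=\scal{X_\sigma}{U_\sigma}.
\end{equation}
\item[(B3)] Let $\sigma$ be a finite stopping time, and let $X^{[\sigma]}$ be
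obtained from a random variable $X$ by substituting $W_{\sigma+\cdot}-W_\sigma$
for $W$. Then $X^{[\sigma]}$ has the law of $X$ and is independent of
$\FF_\sigma$. The map $X\mapsto X^{[\sigma]}$ sends each $V_i$ into itself, as
one checks on the generators in (B1).
\item[(B4)] Fix an integer $N\geq1$. The successive displacements of $W^i$ by
$\pm1/N$ define a sequence of independent fair signs. Let $W^{N,i}_t$ be $1/N$
times the sum of the first $\lfloor N^2t\rfloor$ of them. As $N\to+\infty$,
$W^{N,i}\to W^i$ uniformly on bounded intervals in probability, and
$W^{N,i}_t\to W^i_t$ in $L^2$ for every $t$.
\end{enumerate}

\section{Main result}\label{sec:3}

For $\theta\in[0,1]$, set
\begin{equation}
\Theta_t=\theta+W^1_t+W^2_t,\qquad
\tau=\inf\big\{t\geq0\;\big|\;\Theta_t\in\{0,1\}\big\},\qquad
\Omega_\theta=\{\Theta_\tau=1\}.
\end{equation}
The events $\Omega_\theta$ increase with $\theta$, and
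$\PP(\Omega_\theta)=\theta$. Given $A,B\in\TT_{\alpha,\beta}(\HH)$ and an event
$\Gamma$, let $M_\Gamma$ be the operator on $\KK$ that acts pointwise as $B$ on
$\Gamma$ and as $A$ elsewhere. Its resolvent also acts pointwise, and therefore
$M_\Gamma\in\TT_{\alpha,\beta}(\KK)$. We define
\begin{equation}\label{e:def}
A\gm\theta B=L^*\circ(N_{V_1}\ps M_{\Omega_\theta})\circ L.
\end{equation}
By \eqref{e:lift} and (B1), $u\in(A\gm\theta B)x$ if and only if there exists a
lift $(X,U)$ with
\begin{equation}\label{e:lift2}
X\in x+V_1,\qquad U\in u+V_2,\qquad
U\in\begin{cases}BX&\text{a.s. on }\Omega_\theta,\\
AX&\text{a.s. on }\Omega\smallsetminus\Omega_\theta.\end{cases}
\end{equation}
This condition involves only the law of $W$. Hence any planar Brownian motion,
on any probability space, may be used to verify it.

\begin{theorem}\label{t:1}
Let $A,B\in\TT_{\alpha,\beta}(\HH)$ and $\theta\in[0,1]$.
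\begin{enumerate}
\item $A\gm\theta B\in\TT_{\alpha,\beta}(\HH)$, and \eqref{e:def} solves
Problem~\ref{prob:1}.
\item If $A$ and $B$ are strongly monotone with constants $a$ and $b$, then
$A\gm\theta B$ is strongly monotone with constant $a^{1-\theta}b^\theta$. The
same is true of cocoercivity.
\item If $A_n\to A$ and $B_n\to B$ in $\TT_{\alpha,\beta}(\HH)$ and
$\theta_n\to\theta$ in $[0,1]$, then $A_n\gm{\theta_n}B_n\to A\gm\theta B$.
\item For $N\geq2$, set $C^N_{0,j}=A$ for $0<j<N$, set $C^N_{k,0}=A$ and
$C^N_{k,N}=B$ for $k\geq0$, and, for $0<j<N$, iterate
\begin{equation}\label{e:scheme}
C^N_{k+1,j}=\begin{cases}
\frac12\big(C^N_{k,j-1}+C^N_{k,j+1}\big),&\text{if $k$ is even};\\[1mm]
\big(C^N_{k,j-1}\ps C^N_{k,j+1}\big)\circ(2\Id),&\text{if $k$ is odd}.
\end{cases}
\end{equation}
If $j_N/N\to\theta$ and $n_N/N^2\to+\infty$, then
$C^N_{n_N,j_N}\to A\gm\theta B$.
\end{enumerate}
\end{theorem}

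\begin{proof}
Write $G_\theta=A\gm\theta B$.

(i): By Lemma~\ref{l:1}(i), $G_\theta\in\TT_{\alpha,\beta}(\HH)$. Since both
sides of each identity to be proved are maximally monotone, one inclusion
between their graphs will suffice.

\emph{Properties} (P1), (P2), \emph{and} (P4). Constant lifts show that $\gra A$
is contained in the graphs of $A\gm0B$ and $A\gm\theta A$. Replacing $W$ by $-W$
preserves $V_1$ and $V_2$ and turns $\Omega_{1-\theta}$ into the complement of
$\Omega_\theta$. This proves (P1). Exchanging $W^1$ and $W^2$ preserves
$\Omega_\theta$ and exchanges $V_1$ and $V_2$, which proves (P2) in view of
\eqref{e:lift2}. The transformation in (P4) preserves temperedness, and
$(X,U)\mapsto(T^{-1}(X+y),\gamma T^*U-z)$ carries lifts to lifts.

\emph{Property} (P3). Let $(X,U)$ be a lift of $(x,u)\in\gra G_\theta$, let
$\sigma\leq\tau$ be a stopping time, and let $r\in[0,1]$. We claim that
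\begin{equation}\label{e:stop}
U_\sigma\in G_rX_\sigma\quad\text{a.s. on }\{\Theta_\sigma=r\}.
\end{equation}
Take $(x',u')\in\gra G_r$ with lift $(X',U')$. On $\{\Theta_\sigma=r\}$ we have
$1_{\Omega_\theta}=(1_{\Omega_r})^{[\sigma]}$. Hence, on this event, $(X,U)$ and
$(X'^{[\sigma]},U'^{[\sigma]})$ lie both in $\gra A$ or both in $\gra B$, and so
\[
\scal{X-X'^{[\sigma]}}{U-U'^{[\sigma]}}\geq0.
\]
Conditioning on $\FF_\sigma$ and using (B3) and \eqref{e:cond}, we obtain
$\scal{X_\sigma-x'}{U_\sigma-u'}\geq0$ a.s.\ on $\{\Theta_\sigma=r\}$. Letting
$(x',u')$ run through a countable dense subset of $\gra G_r$, we deduce
\eqref{e:stop} from the maximality of $G_r$.

Now let $r<s$ and $\theta=(1-\lambda)r+\lambda s$, and let $\sigma$ be the first
time at which $\Theta$ belongs to $\{r,s\}$. The Brownian motion
$\widetilde W_t=(s-r)^{-1}W_{(s-r)^2t}$ defines the same spaces $V_1$ and $V_2$
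as $W$, and its event $\Omega_\lambda$ is $\{\Theta_\sigma=s\}$. By (B2) and
\eqref{e:stop}, $(X_\sigma,U_\sigma)$ is therefore a lift of $(x,u)$ for
$G_r\gm\lambda G_s$. This proves (P3) for $r<s$. The other cases follow from
(P1).

\emph{Property} (P5). By linearity, \eqref{e:temp} holds with $\beta=0$, so $A$
and $B$ are $\alpha$-strongly monotone. Thus $tA+B$ is invertible for every
$t\geq0$, and the spectrum of $A^{-1}B$ does not meet $\left]-\infty,0\right]$.
Let $\Lambda$ be its principal logarithm, which is a real bounded operator. For
$0<r<1$, the Stieltjes formula for $z\mapsto z^r$ gives
\[
Ae^{r\Lambda}=\int_0^1\big((1-t)A^{-1}+tB^{-1}\big)^{-1}\,
\frac{\sin\pi r}{\pi}\,t^{r-1}(1-t)^{-r}\,dt.
\]
The weight is a probability density. Each harmonic mean in the integrand is
$\alpha$-strongly monotone: if $x=(1-t)y+ty'$ and $u=Ay=By'$, then
$\scal xu\geq\alpha((1-t)\|y\|^2+t\|y'\|^2)\geq\alpha\|x\|^2$. Hence
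$Ae^{r\Lambda}$ is $\alpha$-strongly monotone for every $r\in[0,1]$. Given
$x\in\HH$, set
\begin{equation}\label{e:exp}
X_t=\exp\Big(-W^1_t\Lambda-\frac t2\Lambda^2\Big)x,\qquad
U_t=Ae^{\Theta_t\Lambda}X_t
=Ae^{\theta\Lambda}\exp\Big(W^2_t\Lambda-\frac t2\Lambda^2\Big)x.
\end{equation}
By It\^o's formula, $X_t\in x+V_1$ and $U_t\in Ae^{\theta\Lambda}x+V_2$ for
every $t$, and both processes are martingales. By (B2),
\[
\alpha\,\EE\|X_{t\wedge\tau}\|^2
\leq\EE\scal{X_{t\wedge\tau}}{U_{t\wedge\tau}}=\scal x{Ae^{\theta\Lambda}x}.
\]
The two stopped martingales are thus bounded in $\KK$, and their limit
$(X_\tau,U_\tau)$ is a lift of $(x,Ae^{\theta\Lambda}x)$.

\emph{Property} (P6). By (P4), we may assume that $a=1$ and $b=e^c$. Let $(X,U)$
be a lift of $(x,u)\in\gra G_\theta$, and write $dX_t=h_t\,dW^1_t$ and
$dU_t=k_t\,dW^2_t$. Set $Z_t=\exp(c(W^1_t-W^2_t)-c^2t)$. Since $W^1-W^2$ is
independent of $W^1+W^2$, and hence of $\tau$, we have $\EE Z_\tau=1$. By
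Girsanov's theorem,
\[
\widetilde W^1_t=W^1_t-c(t\wedge\tau),\qquad
\widetilde W^2_t=W^2_t+c(t\wedge\tau)
\]
is a planar Brownian motion under the equivalent probability
$\widetilde\PP=Z_\tau\PP$. Since $\widetilde W^1+\widetilde W^2=W^1+W^2$, it has
the same $\Theta$, $\tau$, $\Omega_\theta$, and filtration as $W$. For
$t\leq\tau$, set
\[
\rho_t=\exp\big(-c\widetilde W^1_t-c^2t/2\big),\qquad
\rho'_t=\exp\big(c\widetilde W^2_t-c^2t/2\big).
\]
Then $\rho_t\rho_t'Z_t=1$ and $\rho_t'=e^{c(\Theta_t-\theta)}\rho_t$, and
It\^o's formula gives
\[
d(\rho_tX_t)=\rho_t(h_t-cX_t)\,d\widetilde W^1_t,\qquad
d(\rho'_tU_t)=\rho'_t(k_t+cU_t)\,d\widetilde W^2_t.
\]
For every bounded stopping time $\sigma\leq\tau$,
\[
\widetilde\EE\|\rho_\sigma X_\sigma\|^2
=\EE\big(e^{-c(\Theta_\sigma-\theta)}\|X_\sigma\|^2\big)\leq e^{|c|}\EE\|X\|^2,
\]
and likewise for $\rho'U$. By localization, the two It\^o integrals on
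$[0,\tau]$ have square-integrable integrands under $\widetilde\PP$. Finally,
\eqref{e:stop} with $\sigma=\tau$ and the assumption on the graphs show that
\[
(\rho_\tau X_\tau,\,e^{c\theta}\rho'_\tau U_\tau)
=(\rho_\tau X_\tau,\,e^{c\Theta_\tau}\rho_\tau U_\tau)
\]
lies in $\gra(e^cB)$ on $\Omega_\theta$ and in $\gra A$ elsewhere. It is
therefore a lift of $(x,e^{c\theta}u)$ for $A\gm\theta(e^cB)$, relative to
$\widetilde W$.

(ii): Let $\mu=b$ on $\Omega_\theta$ and $\mu=a$ elsewhere. Let $(X,U)$ be a
difference of two lifts, with expectation $(x,u)$. By (P5) for $a\Id$ and
$b\Id$, there exists $Y\in x+V_1$ such that
$\mu Y\in a^{1-\theta}b^\theta x+V_2$. Hence
\[
\scal xu=\EE\scal XU\geq\EE\big(\mu\|X\|^2\big)
\geq\EE\scal{2X-Y}{\mu Y}=a^{1-\theta}b^\theta\|x\|^2.
\]
The statement on cocoercivity follows from (P2).

(iii): Let $M_n$ act as $B_n$ on $\Omega_{\theta_n}$ and as $A_n$ elsewhere, and
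let $Y\in\KK$. Since
$\PP(\Omega_{\theta_n}\triangle\Omega_\theta)=|\theta_n-\theta|$, we have
$J_{M_n}Y\to J_{M_{\Omega_\theta}}Y$ in probability. Pointwise,
$\|J_{M_n}Y\|\leq\|Y\|+\sup_l(\|J_{A_l}0\|+\|J_{B_l}0\|)$, so the convergence
holds in $\KK$. Now apply Lemma~\ref{l:1}(ii).

(iv): Write $n=n_N$ and $j=j_N$. Say that an integer $k\geq1$ has type $1$ if
$n-k$ is odd, and type $2$ otherwise. Interlace the two sequences of signs in
(B4) into a sequence $(\xi_k)_{k\geq1}$, placing those of $W^i$ at the indices
of type $i$. Let $V_i^N$ be the closed span of the variables
$\xi_kh(\xi_1,\ldots,\xi_{k-1})$, where $k$ has type $i$ and $h$ is
$\HH$-valued. The spaces $\HH$, $V_1^N$, and $V_2^N$ are mutually orthogonal.
Let $(s_k)_{k\geq0}$ be the walk $j+\xi_1+\cdots+\xi_k$, stopped on reaching
$\{0,N\}$, and set $\Gamma_N=\{s_n=N\}$.

A point of the graph of an arithmetic mean is the midpoint of points
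$(x,u\mp v)$ of the two graphs. For a harmonic mean, these points have the form
$(x\mp y,u)$. Hence, unfolding \eqref{e:scheme} from $(x,u)\in\gra C^N_{n,j}$,
we obtain a martingale that starts at $(x,u)$ and lies in $\gra C^N_{n-k,s_k}$
after $k$ steps. Its first component moves only at steps of type $1$, its second
component moves only at steps of type $2$, and neither moves once the walk has
stopped. Its terminal value is a lift for $[M_{\Gamma_N}]_{V_1^N}$. By
maximality,
\begin{equation}\label{e:disc}
C^N_{n,j}=[M_{\Gamma_N}]_{V^N_1}.
\end{equation}

Substituting $(W^{N,1},W^{N,2})$ for $W$ in a generator of $V_i$ from (B1) gives
an element of $V_i^N$, which converges to that generator in $\KK$ by (B4). Thus
every element of $V_1$ is a limit of elements of $V_1^N$, and every element of
$V_1^\perp=\HH\oplus V_2$ is a limit of elements of $(V_1^N)^\perp$. It follows
that $P_{V_1^N}\to P_{V_1}$ strongly.

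By (B4) again, $N^{-1}(j+\xi_1+\cdots+\xi_{\lfloor2N^2t\rfloor})\to\Theta_t$
uniformly on bounded intervals in probability. Almost surely, $\tau$ is finite
and $\Theta$ takes values outside $[0,1]$ at times arbitrarily close to $\tau$.
Since $n/N^2\to+\infty$, we infer that $\PP(\Gamma_N\triangle\Omega_\theta)\to0$.
As in (iii), $M_{\Gamma_N}\to M_{\Omega_\theta}$. The conclusion follows from
\eqref{e:disc} and Lemma~\ref{l:1}(ii).
\end{proof}

\begin{remark}
We comment on the construction and on its antecedents.
\begin{enumerate}
\item If $A$ and $B$ are strongly monotone, then $M_{\Omega_\theta}^{-1}$ is
Lipschitzian, and \eqref{e:def} is exactly one of the composite parallel-sum
terms of \cite[Problem~1.1]{CP}. The algorithm of that paper handles it through
$A^{-1}$, $B^{-1}$, and linear operations, although in the infinite-dimensional
space $\KK$.
\item The decomposition (B1) plays the role of the Helmholtz decomposition in
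the theory of two-phase composites. The exchange of $V_1$ and $V_2$ is the
analogue of the Keller--Dykhne duality \cite{Mil}. The martingales replace the
analytic functions on a strip used in \cite{Cal}. Scheme \eqref{e:scheme} is a
spatially distributed relative of the arithmetic--harmonic iteration of
\cite{Asp,AR}, but no order is used in proving its convergence.
\item Here is a nonlinear example in closed form. Let $P$ and $P'$ be the
projectors onto a nonempty closed convex cone and onto its polar cone. For
$a,a',b,b'>0$,
\[
(aP+a'P')\gm\theta(bP+b'P')
=a^{1-\theta}b^\theta P+a'^{\,1-\theta}b'^{\,\theta}P'.
\]
Indeed, multiply $Px$ and $P'x$ by the positive scalar martingales that
\eqref{e:exp} associates with $(a,b)$ and $(a',b')$. Positive multiples of $Px$
and $P'x$ still form a Moreau decomposition, so their sum yields a lift.
\end{enumerate}
\end{remark}

Differential operators are usually not tempered on $\HH$, but they often are on
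their energy space. The mean extends to operators with different energy spaces,
as follows. Let $S$ be a positive injective self-adjoint operator on $\HH$,
possibly unbounded. For $p\in\RR$, let $\HH_p$ be the completion of
$\dom S^{p/2}$ for the norm $\|x\|_p=\|S^{p/2}x\|$. Its dual is $\HH_{-p}$, with
Riesz map $S^p$. Say that $A\colon\HH_p\to2^{\HH_{-p}}$ is \emph{tempered of
order $p$} if $S^{-p}A$ is tempered on $\HH_p$. Then $A^{-1}$ is tempered of
order $-p$.

For $k\in\mathbb Z$, let $\HH^k$ be the spectral subspace of $S$ for
$[2^k,2^{k+1}[$. All the norms $\|\cdot\|_p$ are equivalent on $\HH^k$, and each
$\HH_p$ is the orthogonal sum of these subspaces. We denote components by $x^k$.
Given $A$ and $B$ tempered of orders $p$ and $q$, set
\[
m(\theta)=(1-\theta)p+\theta q,\qquad
\GG=L^2(\Omega\smallsetminus\Omega_\theta;\HH_p)\oplus L^2(\Omega_\theta;\HH_q).
\]
Define $\gra(A\gm\theta B)\subset\HH_{m(\theta)}\times\HH_{-m(\theta)}$ by
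\eqref{e:lift2}, where now $(X,U)\in\GG\times\GG^*$ and the first two conditions
mean that $X^k\in x^k+V_1$ and $U^k\in u^k+V_2$ for every $k$. For $S=\Id$ this
is the previous definition.

\begin{theorem}\label{t:2}
The operator $A\gm\theta B$ is tempered of order $m(\theta)$, and
\textup{(P1)--(P3)} hold.
\end{theorem}

\begin{proof}
Write $m=m(\theta)$. The Riesz map $R$ of $\GG$ acts as $S^q$ on $\Omega_\theta$
and as $S^p$ elsewhere. Formula \eqref{e:exp}, applied to $S^p$ and $S^q$ on
$\HH^k$, provides a linear map $L_k\colon\HH^k\to L^2(\Omega;\HH^k)$ such that
\[
L_kx\in x+V_1\quad\text{and}\quad RL_kx\in S^mx+V_2.
\]
Hence $\widehat L=\bigoplus_kL_k$ is an isometry from $\HH_m$ into $\GG$, and
its range is orthogonal to the closed subspace
$V=\{X\in\GG\mid(\forall k)\;X^k\in V_1\}$. The condition on $X$ reads
$X\in\widehat Lx+V$. By (B1), the condition on $U$ reads $R^{-1}U\in V^\perp$
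and $\widehat L^*R^{-1}U=S^{-m}u$. Thus $S^{-m}(A\gm\theta B)=[M]_V$, where $M$
is the tempered operator on $\GG$ that acts pointwise as $S^{-p}A$ or $S^{-q}B$.
Lemma~\ref{l:1}(i) gives the first assertion. Properties (P1) and (P2) follow
from the same symmetries as before.

To prove (P3), let $(X,U)$ be a lift, write $dX^k_t=h_t\,dW^1_t$, and set
$\Lambda=(q-p)\log S$ on $\HH^k$. By It\^o's formula, up to time $\tau$ the
process $\|X^k_t\|_{m(\Theta_t)}^2$ has drift
$\|\Lambda X^k_t+h_t\|^2_{m(\Theta_t)}\geq0$. By Doob's inequality it is
dominated by an integrable variable, so it is a submartingale. Using Jensen's
inequality after time $\tau$ and summing over $k$, we obtain, for every stopping
time $\sigma\leq\tau$,
\[
\EE\|X_\sigma\|^2_{m(\Theta_\sigma)}\leq\|X\|_\GG^2
\quad\text{and, likewise,}\quad
\EE\|U_\sigma\|^2_{-m(\Theta_\sigma)}\leq\|U\|_{\GG^*}^2.
\]
Stopped lifts thus belong to the required spaces. In the proof of
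\eqref{e:stop}, the variables $X-X'^{[\sigma]}$ and $U-U'^{[\sigma]}$ take
values in mutually dual spaces on $\{\Theta_\sigma=r\}$, with square-integrable
norms. We may therefore apply \eqref{e:cond} to each component and sum over $k$
on that event, by dominated convergence. The rest of the proof of (P3) is
unchanged.
\end{proof}

\begin{corollary}\label{c:1}
Let $B$ be tempered of order $q$. For $r\in[-1,1]$, set
$B^r=B^{-1}\gm{(1+r)/2}B$, which agrees with $B$ and its inverse for $r=\pm1$.
Then $B^r$ is tempered of order $rq$, $B^0=\Id$, and, for $r,s\in[-1,1]$ and
$\lambda\in[0,1]$,
\begin{equation}\label{e:laws}
(B^r)^s=B^{rs}\qquad\text{and}\qquad
B^r\gm\lambda B^s=B^{(1-\lambda)r+\lambda s}.
\end{equation}
\end{corollary}

\begin{proof}
The second identity is (P3). By (P1) and (P2), the inverse of $B^r$ is $B^{-r}$.
Hence $(B^r)^s=B^{-r}\gm{(1+s)/2}B^r=B^{rs}$. Finally, $B^0$ is maximally
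monotone on $\HH$ and equal to its inverse. If $(x,u)$ is in its graph, then so
is $(u,x)$, and monotonicity gives $-\|x-u\|^2\geq0$. Thus $B^0=\Id$.
\end{proof}

\begin{example}
Let $O\subset\RR^d$ be bounded and open, let $S$ be the Dirichlet Laplacian on
$\HH=L^2(O)$, and let $a\colon\RR^d\to\RR^d$ be continuous and tempered. The
operator $B\colon H_0^1(O)\to H^{-1}(O)\colon x\mapsto-\operatorname{div}a(\nabla x)$
is monotone and continuous, and $\|Bx\|_{-1}\leq\|a(\nabla x)\|_{L^2}$. It is
therefore tempered of order $1$, and Corollary~\ref{c:1} provides powers
$B^r\colon\HH_r\to2^{\HH_{-r}}$ that satisfy \eqref{e:laws}. The map $a$ need
not be a gradient. For $a=\Id$, the lifts $L_kx$ show that $B^r$ is the spectral
fractional Laplacian $S^r$.
\end{example}

\begin{remark}
The operators $B^r$ are not claimed to be fractional iterates, that is, we do
not assert that $B^r\circ B^s=B^{r+s}$. We also leave open whether
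$B\mapsto B^r$ extends continuously to all maximally monotone operators.
\end{remark}

\section{Convex functions and convex bodies}\label{sec:4}

For subdifferentials, the mean is given by a minimization problem. Let $\QQ$ be
the class of convex functions $f\colon\HH\to\RR$ such that, for some $\alpha>0$
and $\beta\geq0$,
\begin{equation}\label{e:quad}
\alpha\|\cdot\|^2-\beta\leq f\leq\alpha^{-1}\|\cdot\|^2+\beta.
\end{equation}
Such a function is continuous, and its conjugate $f^*$ is in $\QQ$. Moreover,
$\partial f$ is tempered, since $\scal xu=f(x)+f^*(u)$ on its graph.

\begin{problem}\label{prob:2}
Let $f,g\in\QQ$, $\theta\in[0,1]$, and $x\in\HH$. Let $\phi$ be the random
function equal to $g$ on $\Omega_\theta$ and to $f$ elsewhere. The problem is to
\begin{equation}\label{e:min}
\underset{X\in x+V_1}{\text{minimize}}\;\;\EE\,\phi(X).
\end{equation}
Its optimal value is denoted by $(f\gm\theta g)(x)$, or by $F(\theta,x)$.
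\end{problem}

\begin{theorem}\label{t:3}
In Problem~\ref{prob:2}, the following hold.
\begin{enumerate}
\item The minimum is attained, $f\gm\theta g\in\QQ$, and
$\partial(f\gm\theta g)=\partial f\gm\theta\partial g$.
\item $(f\gm\theta g)^*=f^*\gm\theta g^*$.
\item $\big((1-\theta)f^*+\theta g^*\big)^*\leq f\gm\theta g\leq(1-\theta)f+\theta g$.
\item The identities \textup{(P1)} and \textup{(P3)} hold in $\QQ$.
\item If $f',g'\in\QQ$ and $T$ is bounded and linear, with $f'\circ T\leq f$ and
$g'\circ T\leq g$, then $(f'\gm\theta g')\circ T\leq f\gm\theta g$.
\item If $f$ and $g$ are positively homogeneous of degree $2$, then so is
$f\gm\theta g$, and $(af)\gm\theta(bg)=a^{1-\theta}b^\theta(f\gm\theta g)$ for
$a,b>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): The function $f\gm\theta g$ is convex. The choice $X=x$ gives the upper
bound in (iii), and Jensen's inequality shows that a common lower bound in
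\eqref{e:quad} is inherited. Take $u\in(\partial f\gm\theta\partial g)x$ and a
lift $(X,U)$. For $x'\in\HH$ and $X'\in x'+V_1$,
\[
\EE\phi(X')\geq\EE\phi(X)+\EE\scal{X'-X}U=\EE\phi(X)+\scal{x'-x}u.
\]
Hence $X$ solves \eqref{e:min} and $u\in\partial(f\gm\theta g)(x)$. Maximality
gives the equality of the two operators.

(ii) and (iii): Let $u\in\HH$, and choose $x$ and $(X,U)$ as above, which is
possible by surjectivity. After exchanging $W^1$ and $W^2$, the same argument
shows that $(f^*\gm\theta g^*)(u)=\EE\phi^*(U)$. Therefore
\[
(f^*\gm\theta g^*)(u)=\EE\scal XU-\EE\phi(X)
=\scal xu-(f\gm\theta g)(x)=(f\gm\theta g)^*(u).
\]
The lower bound in (iii) follows by conjugating the upper bound for $f^*$ and
$g^*$.

(iv): Property (P1) follows from (iii) and the substitution of $-W$ for $W$. Now
let $X\in x+V_1$, and let $\sigma\leq\tau$ be a stopping time such that
$\Theta_\sigma$ takes finitely many values. We claim that
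\begin{equation}\label{e:dpp}
\EE\,F(\Theta_\sigma,X_\sigma)\leq\EE\,\phi(X).
\end{equation}
Let $r$ be one of these values, and let $(X',U')$ be a lift of
$(x',u')\in\gra\partial(f\gm rg)$. On $\{\Theta_\sigma=r\}$ we have
$\phi(X)\geq\phi(X'^{[\sigma]})+\scal{X-X'^{[\sigma]}}{U'^{[\sigma]}}$. By (B3)
and \eqref{e:cond}, it follows that
\[
\EE\big(\phi(X)\,\big|\,\FF_\sigma\big)\geq F(r,x')+\scal{X_\sigma-x'}{u'}
\quad\text{a.s. on }\{\Theta_\sigma=r\}.
\]
The supremum of the right-hand side over a countable dense subset of
$\gra\partial(f\gm rg)$ is $F(r,X_\sigma)$. This proves \eqref{e:dpp}. With the
stopping time and the rescaling used in the proof of (P3), \eqref{e:dpp} yields
\[
(f\gm rg)\gm\lambda(f\gm sg)\leq f\gm{(1-\lambda)r+\lambda s}g.
\]
The same inequality for $f^*$ and $g^*$, together with (ii), gives the reverse
inequality.

(v): If $X\in x+V_1$, then $TX\in Tx+V_1$.

(vi): The first assertion is clear from \eqref{e:min}. In the second, both sides
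vanish at $0$, and they have the same subdifferential by (i) and (P6).
\end{proof}

By a \emph{convex body} we mean a bounded closed convex set $K\subset\HH$ with
$0$ in its interior. Symmetry is not required. Let $\gamma_K$ be its gauge and
$K^\circ$ its polar, so that $(\gamma_K^2/2)^*=\gamma_{K^\circ}^2/2$. The
functions $\gamma_K^2/2$ are exactly the members of $\QQ$ that are positively
homogeneous of degree $2$. We may therefore define $K_0\gm\theta K_1$ by
\[
\tfrac12\gamma^2_{K_0\gm\theta K_1}
=\big(\tfrac12\gamma^2_{K_0}\big)\gm\theta\big(\tfrac12\gamma^2_{K_1}\big).
\]
We also use the distance
$d(K,K')=\min\{t\geq0\mid e^{-t}K\subset K'\subset e^tK\}$.

\begin{corollary}\label{c:2}
Let $K_0,K_1,K_0',K_1'$ be convex bodies, and set $K_\theta=K_0\gm\theta K_1$
and $K'_\theta=K'_0\gm\theta K'_1$. Let $a,b>0$ and let $T$ be bounded and
linear.
\begin{enumerate}
\item $K_\theta=K_1\gm{1-\theta}K_0$,
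$K_\theta^\circ=K_0^\circ\gm\theta K_1^\circ$,
$K_r\gm\lambda K_s=K_{(1-\lambda)r+\lambda s}$, and
$(aK_0)\gm\theta(bK_1)=a^{1-\theta}b^\theta K_\theta$.
\item If $TK_0\subset aK_0'$ and $TK_1\subset bK_1'$, then
$TK_\theta\subset a^{1-\theta}b^\theta K'_\theta$. If $T$ is invertible, then
$TK_\theta=(TK_0)\gm\theta(TK_1)$.
\item $\gamma_{K_\theta}\leq\gamma_{K_0}^{1-\theta}\gamma_{K_1}^\theta$ and
$K_\theta\subset(1-\theta)K_0+\theta K_1$.
\item $d(K_r,K_s)=|r-s|\,d(K_0,K_1)$, and
$\theta\mapsto d(K_\theta,K'_\theta)$ is convex.
\end{enumerate}
\end{corollary}

\begin{proof}
Items (i) and (ii) follow from Theorem~\ref{t:3}(ii) and (iv)--(vi). For the
last claim in (ii), apply the first one to $T$ and to $T^{-1}$.

(iii): Set $f=\gamma_{K_0}^2/2$ and $g=\gamma_{K_1}^2/2$, fix $x\neq0$, and set
$c=g(x)/f(x)$. By Theorem~\ref{t:3}(vi) and (iii),
\[
(f\gm\theta g)(x)=\big((c^\theta f)\gm\theta(c^{\theta-1}g)\big)(x)
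\leq f(x)^{1-\theta}g(x)^\theta.
\]
Applied to the polar bodies, this bounds the support function of $K_\theta$ by
the geometric mean, and hence by the arithmetic mean, of those of $K_0$ and
$K_1$.

(iv): By (ii) with $T=\Id$,
$d(K_\theta,K'_\theta)\leq(1-\theta)d(K_0,K_0')+\theta d(K_1,K_1')$. By
reiteration, this inequality holds on every subinterval, which proves convexity.
For $r<s$, we have $K_r=K_0\gm{r/s}K_s$. Comparison with constant paths then
gives $d(K_r,K_s)\leq(1-r/s)\,d(K_0,K_s)\leq(s-r)\,d(K_0,K_1)$. The triangle
inequality forces equality.
\end{proof}

For symmetric bodies, Corollary~\ref{c:2} is an interpolation method for real
norms with isometric duality, isometric reiteration, and a Riesz--Thorin
inequality with constant $1$. It applies to all norms on $\RR^d$ and, by (P5),
it reduces to the matrix geometric mean on Euclidean norms.

We finally return to \eqref{e:semmes}. Let $\HH=\RR^d$. Call a function
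$\varphi$ of $(\theta,x)$ \emph{admissible} if it is of class $C^2$ and its
Hessian $\nabla^2\varphi$ in $x$ is positive definite, and then set
\[
\DD\varphi=\partial_\theta^2\varphi-\tfrac12
\scal{(\nabla^2\varphi)^{-1}\nabla\partial_\theta\varphi}
{\nabla\partial_\theta\varphi}.
\]

\begin{proposition}
In Problem~\ref{prob:2}, suppose that $\HH=\RR^d$.
\begin{enumerate}
\item $F$ is continuous on $[0,1]\times\RR^d$, $F(0,\cdot)=f$, and
$F(1,\cdot)=g$.
\item $F$ solves \eqref{e:semmes} in the following viscosity sense. Let
$\varphi$ be admissible near a point of $\left]0,1\right[\times\RR^d$ and equal
to $F$ at that point. Then, at that point, $\DD\varphi\leq0$ if $\varphi\leq F$
nearby, and $\DD\varphi\geq0$ if $\varphi\geq F$ nearby.
\item Let $\Phi$ be continuous on $[0,1]\times\RR^d$, with boundary values $f$
and $g$, and let it satisfy \eqref{e:quad} uniformly in $\theta$. If $\Phi$ is
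admissible and $\DD\Phi=0$ in the interior, then $\Phi=F$.
\end{enumerate}
\end{proposition}

\begin{proof}
We begin with two observations about an admissible function $\varphi$. First, if
$dX_t=h_t\,dW^1_t$, then the drift of $\varphi(\Theta_t,X_t)$ is
\begin{equation}\label{e:drift}
\partial_\theta^2\varphi+\scal{\nabla\partial_\theta\varphi}{h_t}
+\tfrac12\scal{\nabla^2\varphi\,h_t}{h_t}\geq\DD\varphi.
\end{equation}
Second, let $\psi$ be the local Legendre transform of $\varphi$ in $x$. At
corresponding points,
\begin{gather*}
\nabla^2\psi=(\nabla^2\varphi)^{-1},\qquad
\nabla\partial_\theta\psi=-(\nabla^2\varphi)^{-1}\nabla\partial_\theta\varphi,\\
\partial^2_\theta\psi=-\partial_\theta^2\varphi+
\scal{(\nabla^2\varphi)^{-1}\nabla\partial_\theta\varphi}
{\nabla\partial_\theta\varphi}.
\end{gather*}
Hence $\psi$ is admissible and $\DD\psi=-\DD\varphi$. This is the formal
self-duality noted in \cite{CK}.

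(i): By Theorem~\ref{t:3}(iii)--(iv), $F$ is locally bounded and convex in
$\theta$ and in $x$ separately. It is thus continuous in the interior.
Continuity at $\theta\in\{0,1\}$ follows from the bounds
\[
(\forall u\in\RR^d)\quad\scal xu-(1-\theta)f^*(u)-\theta g^*(u)
\leq F(\theta,x)\leq(1-\theta)f(x)+\theta g(x).
\]

(ii): Inequality \eqref{e:dpp} holds for every stopping time $\sigma\leq\tau$.
Indeed, it holds for $\sigma_n=\inf\{t\geq\sigma\mid n\Theta_t\in\mathbb Z\}$,
we have $\sigma_n\to\sigma$ a.s., and Fatou's lemma applies.

Suppose that $\varphi\leq F$ near $(\theta,x)$, with equality and $\DD\varphi>0$
at that point. Let $X$ solve \eqref{e:min}. Choose a closed ball centered at
$(\theta,x)$, inside the open strip, on which $\varphi\leq F$ and
$\DD\varphi>0$. Let $\sigma$ be the minimum of $1$ and the exit time of
$(\Theta_t,X_t)$ from this ball. Then $\sigma>0$ a.s., and \eqref{e:dpp} and
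\eqref{e:drift} give
\[
F(\theta,x)\geq\EE F(\Theta_\sigma,X_\sigma)
\geq\EE\varphi(\Theta_\sigma,X_\sigma)>\varphi(\theta,x),
\]
a contradiction.

If instead $\varphi\geq F$ nearby, then $u=\nabla\varphi(\theta,x)$ is a
subgradient of $F(\theta,\cdot)$ at $x$. By Theorem~\ref{t:3}(ii), $\psi$
touches $(\theta',u')\mapsto(f^*\gm{\theta'}g^*)(u')$ from below at
$(\theta,u)$. Hence $\DD\varphi=-\DD\psi\geq0$.

(iii): Let $X\in x+V_1$. By \eqref{e:drift}, localization, and Doob's
inequality, $\Phi(\theta,x)\leq\EE\phi(X_\tau)$, which is at most $\EE\phi(X)$
by Jensen's inequality. Thus $\Phi\leq F$. The conjugate of $\Phi$ in $x$
satisfies the same assumptions with boundary values $f^*$ and $g^*$. Therefore
$\Phi(\theta,\cdot)^*\leq F(\theta,\cdot)^*$, that is, $\Phi\geq F$.
\end{proof}

\begin{remark}
For reiteration, the upper bound in \eqref{e:quad} can be dropped, which admits
constraints. Suppose that $f_n\uparrow f$ and $g_n\uparrow g$, where
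$f_n,g_n\in\QQ$ have a common lower bound in \eqref{e:quad}. The objectives in
\eqref{e:min} are then increasing, weakly lower semicontinuous, and uniformly
coercive, so that $f_n\gm\theta g_n\uparrow f\gm\theta g$. Apply this first to
Moreau envelopes and then to their means. It shows that (P3) holds for all
proper lower semicontinuous convex functions bounded below by
$\alpha\|\cdot\|^2-\beta$, the means being allowed to take the value $+\infty$.
\end{remark}

\end{document}
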